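\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zz}{\langle Z\rangle}

\begin{document}

\title{\bf Exact Variance and Uniform Approximation of the Distribution of Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian statements about the dependence of two categorical variables rest on the posterior distribution of their mutual information. Under Dirichlet priors this distribution is usually replaced by a curve fitted to approximate moments, with no bound on the error of the resulting probabilities. This paper gives an explicit noncentral chi-square approximation whose error, at every threshold, is at most $C/\sqrt m$. Here $m$ is the smallest cell count, and $C$ does not depend on the size of the table, its margins or the strength of dependence. The order of the bound is attained. In contrast, the errors of the Gaussian, Gamma and Beta fits need not tend to zero as $m$ grows. For sparse $r\times s$ tables, under the uniform or Jeffreys prior, the error is also at most $C\ln n/\sqrt{rs}$, where $n$ is the total count. The approximation uses a new exact expression for the variance, which can be evaluated to any fixed order in $1/n$, with an explicit remainder, in time $O(rs)$.
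\end{abstract}

\section{Introduction}

Suppose that a sample has been cross-classified in a table with $r\ge2$ rows and $s\ge2$ columns, and that the unknown chances $\pi=(\pi_{ij})$ have a Dirichlet prior. Write $n_{ij}$ for the sum of the observed and prior counts of a cell, and $n$ for their total. The mutual information $I=I(\pi)$ is a random variable under the posterior. Credible intervals and feature selection rules need its tail probabilities.

Hutter \cite{H} and Hutter and Zaffalon \cite{HZ} gave the exact mean of $I$, its variance up to $O(n^{-3})$, and the leading terms of its third and fourth central moments. They fitted Gaussian, Gamma and Beta curves to the mean and variance. Their expansions require $rs/n$ to be small. Their fits are supported by simulation and by the central limit theorem for a fixed table of dependent chances. This leaves out two important cases: large sparse tables, and dependence that is barely detectable.

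We treat all these cases with one error bound. Section~\ref{sVar} derives an exact expression for the variance. Section~\ref{sMain} defines the approximating distribution and states the main result, inequality (\ref{main}). Its proof takes up Sections~\ref{sGauss} and~\ref{sNear}. Section~\ref{sNum} discusses computation, shows that the rate in (\ref{main}) is attained, and shows that no such bound holds for the three earlier fits.

The closest other work is that of Wolpert and Wolf \cite{WW,WW2}. They already obtained the exact mean, and an exact second moment containing a doubly infinite series for each cell. Our expression has a single series of positive terms, ordered by powers of $1/n$, with a remainder bound. For the \emph{sampling} distribution of empirical mutual information, noncentral chi-square limits are classical \cite{Wald} and were proposed as approximations in \cite{Goebel}. Error bounds are known for the central chi-square approximation of multinomial test statistics \cite{GPR,Gaunt} and for the normal approximation of empirical entropy \cite{YM}. Stein's method has recently been applied to Bernstein--von Mises theorems \cite{Rosa}. We know of no earlier bound for the posterior of $I$ that is uniform in the size of the table and in the dependence.

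Several tools are borrowed. The Laguerre expansion for Gamma variables with common summands is due to Eagleson \cite{Eag}. Bounding a Stein kernel by a Poincar\'e inequality follows Chatterjee \cite{Cha}. The change of variable in our coupling is Temme's \cite{Tem}. Comparing two laws by Gaussian integration by parts is standard in Malliavin calculus; see \cite{BC}.

\section{Exact Variance of Mutual Information}\label{sVar}

\head{Setup}
The posterior density is proportional to $\prod_{ij}\pi_{ij}^{n_{ij}-1}$, with real $n_{ij}>0$. A $+$ denotes summation over an index, and
\[
I=\sum_{ij}\pi_{ij}\ln\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}},\qquad \mu:=E[I],\qquad\sigma^2:=\Var[I].
\]
Cells are also denoted by single letters $a,b$. Let $X_a$ be independent Gamma variables with shapes $n_a$ and scale one, and let $S:=\sum_aX_a$. Then $\pi=X/S$ has the posterior distribution and is independent of $S$.

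A \emph{block} $B$ is a cell, a row, a column or the whole table. Put $\eps_B=-1$ for rows and columns and $\eps_B=1$ otherwise, and let $X_B$ and $n_B$ be the sums over $B$. Each cell lies in four blocks, whose signs add up to zero. We have
\begin{equation}\label{SI}
SI=\sum_B\eps_BX_B\ln X_B .
\end{equation}
With $\psi$ the digamma function, define
\[
l_a:=\sum_{B\ni a}\eps_B\ln n_B,\qquad
\lambda_a:=\sum_{B\ni a}\eps_B\,\psi(n_B+1),\qquad d:=(r-1)(s-1).
\]
Thus $l_{ij}=\ln\frac{n_{ij}n}{n_{i+}n_{+j}}$. Note that $\sum_B\eps_B=d$ and $rs\le4d$.

\head{Orthogonal expansion}
Let $(\alpha)_k$ be the rising factorial. Define the Laguerre polynomials for shape $\alpha$ by $\sum_kL_k^\alpha(x)t^k=(1-t)^{-\alpha}e^{-xt/(1-t)}$. They form an orthogonal basis of $L^2$ for the Gamma$(\alpha)$ law. Take blocks $B,B'$ with counts $\alpha,\beta$, whose intersection has count $\gamma$. The product of their generating functions, at $t$ and $u$, has expectation
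\[
(1-t)^{-\gamma}(1-u)^{-\gamma}\Big(1+\frac t{1-t}+\frac u{1-u}\Big)^{-\gamma}=(1-tu)^{-\gamma}.
\]
So polynomials of different degrees are orthogonal, and
\begin{equation}\label{lag}
E[L_k^\alpha(X_B)L_k^\beta(X_{B'})]=(\gamma)_k/k!.
\end{equation}
For $f(x)=x\ln x$, Rodrigues' formula and $k$ integrations by parts give $E[f(X_B)L_k^\alpha(X_B)]=(-1)^kE[X_B^kf^{(k)}(X_B)]/k!$. The boundary terms at zero are $O(x^{\alpha+1}|\ln x|)$ and vanish. For $k\ge2$ the value is $\alpha(k-2)!/k!$. Hence, in $L^2$,
\begin{gather}
X_B\ln X_B=\alpha\psi(\alpha+1)+(\psi(\alpha+1)+1)(X_B-\alpha)+H_B,\label{xlnx}\\
H_B:=\sum_{k\ge2}\frac{(k-2)!}{(\alpha+1)_{k-1}}L_k^\alpha(X_B).\nonumber
\end{gather}
Substitution in (\ref{SI}) recovers the known mean $\mu=\frac1n\sum_an_a\lambda_a$. It also gives the orthogonal decomposition
\begin{equation}\label{dec}
S(I-\mu)=\sum_a(\lambda_a-\mu)(X_a-n_a)+H,\qquad H:=\sum_B\eps_BH_B .
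\end{equation}

\head{Exact value for $\Var[I]$}
By (\ref{lag}), $E[H_BH_{B'}]$ equals
\begin{equation}\label{T}
T(\alpha,\beta,\gamma):=\sum_{k\ge2}\frac{(k-2)!}{k(k-1)}\,\frac{(\gamma)_k}{(\alpha+1)_{k-1}(\beta+1)_{k-1}} .
\end{equation}
Comparing (\ref{xlnx}) with $E[X_B^2\ln^2X_B]=\alpha(\alpha+1)[\psi(\alpha+2)^2+\psi'(\alpha+2)]$ shows that
\[
T(\alpha,\alpha,\alpha)=g(\alpha):=\alpha(\alpha+1)\psi'(\alpha+1)-\alpha .
\]
For nested blocks, (\ref{T}) gives $T(\alpha,\gamma,\gamma)=\gamma g(\alpha)/\alpha$. Disjoint blocks contribute zero. The only other pairs consist of a row and a column. Squaring (\ref{dec}) and collecting terms, we obtain \emph{for all positive counts}
\begin{gather}
\sigma^2=\frac{V+R}{n(n+1)},\qquad V:=\sum_an_a(\lambda_a-\mu)^2,\label{var}\\
R:=E[H^2]=\sum_{ij}\big[g(n_{ij})+2T(n_{i+},n_{+j},n_{ij})\big]-\sum_ig(n_{i+})-\sum_jg(n_{+j})-g(n).\nonumber
\end{gather}

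\head{The remainder}
We have $(\gamma)_k\le\gamma(\beta+1)_{k-1}$. Also, $u_k:=(k-2)!/(\alpha+1)_{k-2}$ satisfies $u_k-u_{k+1}=\alpha(k-2)!/(\alpha+1)_{k-1}$. So for $q\ge1$ the terms of (\ref{T}) with $k>q$ add up to at most $\gamma u_{q+1}/(\alpha q(q+1))$. Let $\sigma_q^2$ be the value of (\ref{var}) when each series $T$ is stopped at $k=q$. Summing over the cells of each row gives
\begin{equation}\label{trunc}
0\le\sigma^2-\sigma_q^2\le\frac{2}{n(n+1)q(q+1)}\sum_i\frac{(q-1)!}{(n_{i+}+1)_{q-1}} .
\end{equation}
The case $q=1$ of the tail bound reads $T\le\gamma/(2\alpha)$. Hence $0\le g\le\frac12$ and $R\le rs/2+r\le rs$.

\section{Approximating the Distribution}\label{sMain}

\head{The approximation}
From now on $m:=\min_an_a\ge\frac12$. This holds for every sample under the uniform and Jeffreys priors. As in \cite{HZ}, let $J:=\frac1n\sum_an_al_a$ be the empirical mutual information and $K:=\frac1n\sum_an_al_a^2$. Put
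\[
\delta:=n(K-J^2),\qquad\nu:=d+\delta,\qquad\kappa:=\max_a|l_a|,\qquad\Lambda:=1+\kappa .
\]
Let $Z$ be standard normal. Let $\chi^2_d(\delta)$ be a noncentral chi-square variable with $d$ degrees of freedom and mean $d+\delta$. Define
\begin{equation}\label{Istar}
I^*:=\begin{cases}
\displaystyle\mu+\sigma\,\frac{\chi^2_d(\delta)-d-\delta}{\sqrt{2d+4\delta}}&\text{if }d\ge2,\\[2.5ex]
\displaystyle\frac1{2n}\big(\sqrt{2nJ}+\sqrt c\,Z\big)^2&\text{if }d=1,
\end{cases}
\end{equation}
where $c:=\delta/(2nJ)$ if $J>0$, and $c:=1$ if $J=0$. For $2\times2$ tables we avoid a shift because the chi-square density is then unbounded at its endpoint.

\head{Main result}
Write $\rho(U,U'):=\sup_x|P(U\le x)-P(U'\le x)|$.
\begin{quote}\itshape
There is an absolute constant $C$ such that, for all $r,s\ge2$ and all tables with $n_{ij}\ge\frac12$,
\begin{equation}\label{main}
\rho(I,I^*)\le C\min\Big\{\frac1{\sqrt m},\ \frac{\Lambda}{\sqrt{d+\delta}}\Big\}.
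\end{equation}
The second bound also holds with $\mu+\sigma Z$ in place of $I^*$.
\end{quote}
Since $\kappa\le\ln(n/m)$ and $n\ge2$, the second bound is $O(\ln n/\sqrt{rs})$, however many cells are empty.

Below, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

\head{Reduction to two cases}
The definition of $l$ gives
\begin{equation}\label{one}
\sum_jn_{ij}e^{-l_{ij}}=n_{i+},\qquad\text{hence}\qquad nJ=\sum_an_a(e^{-l_a}-1+l_a).
\end{equation}
In particular $J\ge0$, and some $l_a\le0$. Since $\delta=\sum_an_a(l_a-J)^2$, every $l_a$ is within $\sqrt{\delta/m}$ of $J$. Therefore
\begin{equation}\label{kappa}
\kappa\le2\sqrt{\delta/m},\qquad \Lambda/\sqrt\nu\le1/\sqrt\nu+2/\sqrt m .
\end{equation}
Fix a small absolute constant $\eps_0>0$. When $\nu\ge\eps_0m$, the second bound in (\ref{main}) implies the first. So it is enough to prove the second bound for all tables (Section~\ref{sGauss}), and the first when $\nu<\eps_0m$ (Section~\ref{sNear}).

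\section{Large Tables and Strong Dependence}\label{sGauss}

In this section we may assume that $\Lambda/\sqrt\nu$ is below a small absolute constant, since otherwise there is nothing to prove. In particular $\nu$ is large.

\head{A lower bound for the variance}
Let $\omega^2:=V+R=n(n+1)\sigma^2$. By (\ref{lag}),
\[
E[H\,L_2^{n_a}(X_a)]=\tfrac12n_at_a,\qquad t_a:=(n_a+1)\sum_{B\ni a}\frac{\eps_B}{n_B+1}.
\]
The variables $L_2^{n_a}(X_a)$ are orthogonal. The inequalities of Bessel and Cauchy--Schwarz give
\[
R\ge\sum_a\frac{n_at_a^2}{2(n_a+1)}\ge\frac1{6rs}\Big(\sum_at_a\Big)^2 .
\]
Suppose $s\ge19$. Using $n_{i+}\ge s/2$, $n_{+j}\ge1$ and $r\le2(r-1)$, we find
\[
\sum_at_a=d-\sum_i\frac{s-1}{n_{i+}+1}-\sum_j\frac{r-1}{n_{+j}+1}+\frac{rs-1}{n+1}
\ge(r-1)\Big(\frac s2-5\Big)\ge\frac d4 .
\]
So $R\ge d/384$. The same holds if $r\ge19$, and otherwise $d<384$. In all cases $d\le384(R+1)$.

Next, $0<\psi(x+1)-\ln x<1/(2x)$ gives $|\lambda_a-l_a|\le1/n_a$. Thus
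\begin{equation}\label{close}
n|\mu-J|\le rs,\qquad|\sqrt V-\sqrt\delta|\le\sqrt{2rs},\qquad|\lambda_a-\mu|\le4\Lambda .
\end{equation}
It follows that $\nu\le2V+17d\le C(\omega^2+1)$. As $\nu$ is large,
\begin{equation}\label{omega}
\nu\le C\omega^2 .
\end{equation}

\head{Two standard inequalities}
Suppose that $E[W]=0$ and $E[Wf(W)]=E[\tau f'(W)]$ for all $C^1$ functions $f$ with bounded derivative. Stein's method \cite[Ch.~2]{CGS} then gives
\begin{equation}\label{stein}
\rho\big(W,\sqrt{\Var[W]}\,Z\big)\le2\sqrt{\Var[\tau]}\,/\Var[W].
\end{equation}
The Poincar\'e inequality for independent Gamma variables \cite[Chs.~2 and~4]{BGL} states that, for smooth square integrable $U=U(X)$,
\begin{equation}\label{poinc}
\Var[U]\le E\big[|\nabla U|_X^2\big],\qquad\text{where }|y|_X^2:=\sum_aX_ay_a^2 .
\end{equation}

\head{Integration by parts for $x\ln x$}
For $\alpha>0$ let
\[
w(t):=t(1+t)^{\alpha-1}\int_t^\infty u^{-2}(1+u)^{-\alpha}\,du .
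\]
Then $0\le w\le1/(1+t)$ and $(1+\alpha t)w-t(1+t)w'=1$. Let $k_\alpha$ be a primitive of $x\mapsto\int_0^\infty e^{-xt}w(t)\,dt$, so that
\begin{equation}\label{lip}
0\le xk_\alpha'(x)\le1 .
\end{equation}
The second derivative of $(x-\alpha)k_\alpha-xk_\alpha'$ is
\[
\int_0^\infty e^{-xt}\big[2+(\alpha+2)t-xt(1+t)\big]w\,dt
=\int_0^\infty e^{-xt}\big[(1+\alpha t)w-t(1+t)w'\big]dt=\frac1x .
\]
This function therefore differs from $x\ln x$ by an affine function. Choose the additive constant in $k_\alpha$ so that the difference has slope zero.

For smooth $U$ such that $U$ and the $X_a\partial_aU$ are bounded by polynomials in the $X_b$ and $|\ln X_b|$, we have $E[(X_a-n_a)U]=E[X_a\partial_aU]$. In particular $(x-\alpha)k_\alpha-xk_\alpha'$ has mean zero under Gamma$(\alpha)$, so it equals $x\ln x-\alpha\psi(\alpha+1)$. Apply the same rule to $k_{n_B}(X_B)U$ and sum over $a\in B$. This gives
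\begin{equation}\label{ibp}
E\big[(X_B\ln X_B-n_B\psi(n_B+1))\,U\big]=E\Big[k_{n_B}(X_B)\sum_{a\in B}X_a\partial_aU\Big].
\end{equation}
Taking $U=X_B$ and using (\ref{xlnx}), we see that $k_\alpha$ has mean $\psi(\alpha+1)+1$ under Gamma$(\alpha+1)$.

\head{Gaussian approximation of $I$}
Fix a threshold $x=\mu+y$ and put $W:=S(I-x)+ny$. Then
\[
\{I\le x\}=\{W\le ny\},\qquad E[W]=0,\qquad\Var[W]=\omega^2+ny^2 .
\]
By (\ref{SI}) and (\ref{ibp}), the hypothesis of (\ref{stein}) holds with $\tau:=\sum_aX_ap_aq_a$, where
\[
p_a:=\partial_aW=\sum_{B\ni a}\eps_B\ln X_B-x,\qquad q_a:=\sum_{B\ni a}\eps_Bk_{n_B}(X_B)-x .
\]
Differentiation gives
\[
\partial_a\tau=p_aq_a+\sum_{B\ni a}\eps_B\sum_{b\in B}\frac{X_b}{X_B}\big(q_b+X_Bk_{n_B}'(X_B)\,p_b\big).
\]
The blocks form four partitions of the table. Averaging over the parts of a partition, with weights $X_b$, is a contraction for $|\cdot|_X$. This is why no factor depending on $r$ or $s$ appears. With (\ref{lip}) we get
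\[
|\nabla\tau|_X\le|(p_aq_a)_a|_X+4|p|_X+4|q|_X .
\]

Now $E[X_aU]=n_aE_a[U]$, where $E_a$ is the expectation after raising $n_a$ by one. Under $E_a$, each $X_B$ with $B\ni a$ is Gamma$(n_B+1)$. Hence $E_a[p_a]=E_a[q_a]=\lambda_a-x$. The fourth central moment of $\ln X_B$ is then $\psi'''(n_B+1)+3\psi'(n_B+1)^2\le C/n_a^2$. By (\ref{lip}) and comparison with an independent copy, $k_{n_B}(X_B)$ obeys a bound of the same form. So (\ref{poinc}) and (\ref{close}) yield
\[
\Var[\tau]\le C\sum_a\big[n_a(\lambda_a-x)^4+n_a(\lambda_a-x)^2+1\big]
\le C(\Lambda^2V+rs+ny^2+ny^4).
\]
Insert this in (\ref{stein}), use (\ref{omega}), and write $y=\sigma z$. With $\Phi$ the standard normal distribution function,
\[
|P(I\le x)-\Phi(z')|\le C\Big(\frac\Lambda\omega+\frac1{\sqrt n}\Big),\qquad z':=\frac z{\sqrt{1+(1+z^2)/n}} .
\]
If $z^2\le n$, then $|z-z'|\le|z|(1+z^2)/(2n)$ and $z'^2\ge z^2/3$. If $z^2>n$, then $z'^2\ge n/3$. In both cases $|\Phi(z)-\Phi(z')|\le C/n$. Finally $\nu\le2n\Lambda^2$, and so
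\begin{equation}\label{gauss}
\rho(I,\mu+\sigma Z)\le C\Lambda/\sqrt\nu .
\end{equation}

\head{Gaussian approximation of $I^*$}
For a standard normal vector $Z\in\mathbb R^d$ and $|v|^2=\delta$, the variable $v\cdot Z+\frac12(|Z|^2-d)$ is a centered $\frac12\chi^2_d(\delta)$. It satisfies the hypothesis of (\ref{stein}) with $\tau=(v+Z)\cdot(v+Z/2)$, and $\Var[\tau]=9\delta/4+d/2$. So any $\chi^2_d(\delta)$ is within $3/\sqrt{\delta+d/2}$ of the normal law with the same mean and variance. With (\ref{gauss}), this proves the second bound in (\ref{main}) for $d\ge2$.

Let $d=1$, so that $\delta=\nu-1$ is large. The inequality $l^2\le C(1+|l|)(e^{-l}-1+l)$ and (\ref{one}) give $c\le C\Lambda$. Now
\[
nI^*=nJ+\sqrt\delta\,Z+\tfrac c2Z^2
\]
is a multiple of $\chi^2_1(\delta/c^2)$. It is therefore within $C\Lambda/\sqrt\delta$ of a normal law with mean $nJ+O(\Lambda)$ and standard deviation $\sqrt\delta+O(\Lambda)$. By (\ref{close}) and $R\le rs=4$, we have $n\mu=nJ+O(1)$ and $\omega=\sqrt\delta+O(1)$. Also $|n\sigma-\omega|\le\omega/n=O(\Lambda)$. So this normal law is within $C\Lambda/\sqrt\delta$ of the law of $n\mu+n\sigma Z$. The second bound in (\ref{main}) is proved.

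\section{Near Independence}\label{sNear}

Assume now $\nu<\eps_0m$. Then $m>1/\eps_0$ is large, and $\kappa\le2\sqrt{\eps_0}$ is small. From (\ref{one}) and $J\le\kappa\le\frac12$ we get
\begin{equation}\label{JK}
K/3\le J\le K,\qquad K/2\le\delta/n\le K .
\end{equation}
We shall couple $I$ to a noncentral chi-square variable and bound both the difference and its gradient.

\head{Coupling Gamma and normal variables}
For large $\alpha$, let $\xi$ be the increasing function for which $\alpha+\sqrt\alpha\,\xi(Z)$ is Gamma$(\alpha)$. We claim that, for all real $z$,
\begin{equation}\label{couple}
|\xi'(z)-1|\le C\frac{1+|z|}{\sqrt\alpha},\qquad|\xi(z)-z|\le C\frac{1+z^2}{\sqrt\alpha}.
\end{equation}
Define the smooth increasing function $y(\eta)$ by $\eta^2/2=y-1-\ln y$. Then $y(0)=y'(0)=1$ and $y'=\eta y/(y-1)$. The functions
\[
y''=\frac y{y-1}-\frac{\eta^2y}{(y-1)^3},\qquad\Big(\ln\frac{y'}y\Big)'=\frac1\eta-\frac{\eta y}{(y-1)^2}
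\]
are continuous and have finite limits at $\pm\infty$, so they are bounded. Write the Gamma variable as $\alpha y(\Theta/\sqrt\alpha)$. The density of $\Theta$ is proportional to $e^{-t^2/2+U(t)}$, where $U(t)=\ln(y'/y)(t/\sqrt\alpha)$. Thus $|U'|\le\epsilon:=C/\sqrt\alpha\le1$.

By monotonicity of the likelihood ratios, $\Theta$ lies stochastically between $Z-\epsilon$ and $Z+\epsilon$. So the increasing map $t$ that sends $Z$ to $\Theta$ satisfies $|t(z)-z|\le\epsilon$. Let $F(z):=\int_0^\infty e^{-zu-u^2/2}du$ be the ratio of the normal upper tail to its density. The corresponding ratio for $\Theta$ at $t=t(z)$ is
\[
t'(z)F(z)=\int_0^\infty e^{-tu-u^2/2+U(t+u)-U(t)}du\ \in\ [F(z+2\epsilon),F(z-2\epsilon)].
\]
Since $(\ln F)'$ is bounded on $[-2,\infty)$, we get $t'(z)=1+O(\epsilon)$ for $z\ge0$. Reflection gives the same for $z\le0$. Now $\xi'=y'(t/\sqrt\alpha)\,t'$ and $\xi(0)=O(\epsilon)$, which proves (\ref{couple}).

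From here on $Z\in\mathbb R^{rs}$ is a standard normal vector, and $X_a=n_a+\sqrt{n_a}\,\xi_a(Z_a)$ is coupled to it in this way. Gradients are taken with respect to $Z$. Put $\xi:=(\xi_a)_a$ and $\xi_B:=(X_B-n_B)/\sqrt{n_B}$. For $p\le16$, the norms $\|\xi_B\|_p$ and $\|n_B/X_B\|_p$ are at most $C$.

\head{The quadratic term}
Let $v_a:=\sqrt{n_a}(l_a-J)$, so that $|v|^2=\delta$. Identity (\ref{SI}) can be rewritten as
\begin{equation}\label{taylor}
S(I-J)=v\cdot\xi+\sum_B\eps_B\beta_B,\qquad\beta_B:=X_B\ln\frac{X_B}{n_B}-X_B+n_B\in[0,\xi_B^2].
\end{equation}
Let $P_r$, $P_c$ and $P_0$ be the orthogonal projections on the vectors $(\sqrt{n_{ij}}f_{ij})$ with $f$ depending on $i$ only, on $j$ only, and on neither. Then
\[
\sum_B\eps_B\xi_B^2=\xi^TM\xi,\qquad M:=\mathrm{Id}-P_r-P_c+P_0 .
\]
We show that there is an orthogonal projection $\Pi$ of rank $d$ with
\begin{equation}\label{proj}
\Pi v=v,\qquad\|M-\Pi\|_{\rm F}^2\le C\delta/m ,
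\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Put $A_1:=P_r-P_0$ and $A_2:=P_c-P_0$. By (\ref{one}),
\[
\phi^2:=\|A_1A_2\|_{\rm F}^2=\sum_{ij}\frac{n_{ij}^2}{n_{i+}n_{+j}}-1=\sum_a\frac{n_a}n(e^{l_a}-2+e^{-l_a})\le2K\le2\kappa^2 .
\]
Let $\Pi_0$ project on the common kernel of $P_r$ and $P_c$, which has dimension $d$. The matrix $M-\Pi_0$ vanishes on the ranges of $\Pi_0$ and $P_0$. A vector orthogonal to both has the form $x=x_1+x_2$, with $x_k$ in the range of $A_k$. For such a vector,
\[
Mx=-A_1x_2-A_2x_1,\qquad|x|^2\ge(1-\phi)(|x_1|^2+|x_2|^2).
\]
So $M-\Pi_0$ has operator norm at most $2\phi$ and rank at most $r+s$. By (\ref{JK}) and $n\ge rsm$, we get $\|M-\Pi_0\|_{\rm F}^2\le16\delta/m$.

Next let $J_i:=\sum_jn_{ij}l_{ij}/n_{i+}$. By (\ref{one}), $0\le J_i\le\sum_jn_{ij}l_{ij}^2/n_{i+}\le\kappa^2$. Hence
\[
|P_rv|^2=\sum_in_{i+}(J_i-J)^2\le\sum_in_{i+}J_i^2\le\kappa^2nK\le2\kappa^2\delta .
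\]
The same bound holds for $P_cv$, and $P_0v=0$. Thus $|v-\Pi_0v|\le|v-Mv|+2\phi|v|\le C\kappa|v|$. If $v=0$, take $\Pi:=\Pi_0$. Otherwise let $e$ and $e_0$ be the unit vectors along $v$ and $\Pi_0v$, and take $\Pi:=\Pi_0-e_0e_0^T+ee^T$. This is a projection, because $v$ is orthogonal to the range of $\Pi_0-e_0e_0^T$. Since $\|\Pi-\Pi_0\|_{\rm F}\le C\kappa$, (\ref{proj}) follows from (\ref{kappa}).

Define
\[
Y:=v+\Pi Z,\qquad G:=\tfrac12(|Y|^2-\nu).
\]
Then $|Y|^2$ is $\chi_d^2(\delta)$, $\nabla G=Y$, $E[G]=0$ and $\Var[G]=\delta+d/2$.

\head{Comparing the gradients}
Direct differentiation gives
\[
\frac{\partial(nI)}{\partial Z_a}=\frac nS\,\xi_a'(Z_a)\Big[v_a+(M\xi)_a+\eta_a-\sqrt{n_a}\,(I-J)\Big],
\]
where
\[
(M\xi)_a=\sum_{B\ni a}\eps_B\sqrt{\frac{n_a}{n_B}}\,\xi_B,\qquad
\eta_a:=\sqrt{n_a}\sum_{B\ni a}\eps_B\Big(\ln\frac{X_B}{n_B}-\frac{X_B}{n_B}+1\Big).
\]
By (\ref{couple}), the factor before the bracket is within $C/\sqrt m$ of $1$ in $L^4$. We have $\|(M\xi)_a\|_4\le C$. The inequality $|\ln y-y+1|\le(y-1)^2/y$ gives $\|\eta_a\|_4\le C/\sqrt m$. By (\ref{taylor}) and the independence of $S$ and $I$,
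\[
n\|I-J\|_4\le\|S(I-J)\|_4\le C(\sqrt\delta+rs).
\]
H\"older's inequality, summed over the cells, now gives
\[
E\big[|\nabla(nI)-v-M\xi|^2\big]\le C\frac{\delta+rs}m+C\frac{\delta+(rs)^2}n\le C\frac\nu m .
\]
Moreover $E[|M(\xi-Z)|^2]\le Crs/m$ by (\ref{couple}), and $E[|(M-\Pi)Z|^2]\le C\delta/m$ by (\ref{proj}). So the gradient of $n(I-\mu)-G$ has $L^2$ norm at most $C\sqrt{\nu/m}$. This variable is centered, so the Gaussian Poincar\'e inequality $\Var[U]\le E[|\nabla U|^2]$ gives the same bound for its own $L^2$ norm.

It follows that $\theta:=n\sigma/\sqrt{\delta+d/2}=1+O(m^{-1/2})$. Therefore
\begin{equation}\label{sob}
\Delta:=\frac{n(I-\mu)}\theta-G\qquad\text{satisfies}\qquad\|\Delta\|_2+\|\nabla\Delta\|_2\le C\sqrt{\nu/m}.
\end{equation}
For $d\ge2$ we have $\rho(I,I^*)=\rho(G+\Delta,G)$. It remains to pass to probabilities without losing the rate.

\head{The case $d\ge10$}
The variable $|Y|^2$ is a central chi-square with $k=d+2N$ degrees of freedom, where $N$ is Poisson with mean $\delta/2$. Since $k-8\ge2(N+1)$,
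\[
E[|Y|^{-8}]=E\Big[\frac1{(k-2)(k-4)(k-6)(k-8)}\Big]\le\min\{Cd^{-4},\delta^{-4}\}\le C\nu^{-4}.
\]
The vector field $u:=Y/|Y|^2$ and its weak derivatives are thus square integrable, and $u\cdot\nabla G=1$. Its Gaussian divergence is
\[
D:=Z\cdot u-\operatorname{div}u=\frac{v\cdot Z+|\Pi Z|^2-d+2}{|Y|^2}.
\]
The numerator has $L^4$ norm at most $C\sqrt\nu$. Hence $\|D\|_2+\|u\|_2\le C/\sqrt\nu$.

Let $f$ be continuous with values in $[0,1]$, and let $F$ be a primitive of $f$. Integrating $u\cdot\nabla[F(G+\Delta)-F(G)]$ by parts gives
\[
E[f(G+\Delta)-f(G)]=E\big[(F(G+\Delta)-F(G))D\big]-E\big[f(G+\Delta)\,u\cdot\nabla\Delta\big].
\]
By (\ref{sob}), the right side is at most $\|\Delta\|_2\|D\|_2+\|\nabla\Delta\|_2\|u\|_2\le C/\sqrt m$ in absolute value. Letting $f$ tend to the indicator of a half-line proves (\ref{main}) in this case.

\head{A perturbation bound for small tables}
In the remaining cases $rs\le36$. Put $\zz:=1+|Z|$ and $\Omega:=\{\zz\le m^{1/4}\}$. By Markov's inequality $P(\Omega^c)\le C/\sqrt m$. On $\Omega$, (\ref{couple}) gives
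\begin{equation}\label{local}
|\xi-Z|\le C\zz^2/\sqrt m,\qquad|\xi|\le C\zz,\qquad\tfrac12\le X_a/n_a\le2 .
\end{equation}
We use the following fact. \emph{Suppose that $F(\sqrt2Z)$ has a density bounded by $C/A$, and that $|U-F(Z)|\le CA\zz^3/\sqrt m$ on $\Omega$. Then $\rho(U,F(Z))\le C/\sqrt m$.}

To see this, suppose that $\Omega$ holds, that $k\le\zz<k+1$, and that exactly one of $U$ and $F(Z)$ is at most $x$. Then $|F(Z)-x|\le CAk^3/\sqrt m$. On this shell the density of $Z$ is at most $Ce^{-(k-1)^2/4}$ times that of $\sqrt2Z$. So the event has probability at most $Ck^3e^{-(k-1)^2/4}/\sqrt m$. Summing over $k\ge1$ proves the fact.

\head{The case $2\le d\le9$}
On $\Omega$ we have $\beta_B=\frac12\xi_B^2+O(\zz^3/\sqrt m)$ and $n/S=1+O(\zz/\sqrt m)$. Also
\[
n(\mu-J)=\sum_B\eps_Bn_B\big(\psi(n_B+1)-\ln n_B\big)=\tfrac d2+O(1/m).
\]
Combine these with (\ref{taylor}), (\ref{proj}), (\ref{local}) and $\theta=1+O(m^{-1/2})$. We obtain $|\Delta|\le C\sqrt\nu\,\zz^3/\sqrt m$ on $\Omega$.

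Evaluated at $\sqrt2Z$, the function $G$ is a shifted $\chi^2_d(\delta/2)$. The Bessel function bound $I_0(t)\le Ce^t/\sqrt{1+t}$ shows that the density of $\chi^2_2(\lambda)$ satisfies
\[
\tfrac12e^{-(x+\lambda)/2}I_0(\sqrt{\lambda x})\le\frac{Ce^{-(\sqrt x-\sqrt\lambda)^2/2}}{(1+\lambda x)^{1/4}}\le\frac C{\sqrt{1+\lambda}},
\]
as one sees by separating $x\le\lambda/4$ from $x>\lambda/4$. Adding an independent $\chi^2_{d-2}$ preserves this bound. So the perturbation bound applies with $A=\sqrt\nu$, and it gives (\ref{main}).

\head{The case $d=1$}
Here we linearize a signed square root of $I$. For a positive $2\times2$ table $x$, let $e_{ij}:=x_{i+}x_{+j}/x_{++}$. The four differences $x_a-e_a$ agree up to sign. Choose a cell $b$ with $n_b=m$ and define
\[
h:=2\sum_a\int_0^1\frac{(1-u)\,du}{(1-u)e_a+ux_a},\qquad Q:=(x_b-e_b)\sqrt{\frac{nh}{x_{++}}}.
\]
Taylor's formula, applied to each $x_a\ln(x_a/e_a)-x_a+e_a$, shows that $Q^2=2nI(x/x_{++})$.

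Consider the box $\frac12\le x_a/n_a\le2$. There each $e_a$ is within a constant factor of $n_a$, because $\kappa\le\frac12$. Hence $h\le C/m$, and $Q$ is the difference of two positive functions of size $O(\sqrt m)$. Each of these functions $f$ satisfies
\[
|x_a\partial_af|\le Cf,\qquad|x_ax_{a'}\partial_a\partial_{a'}f|\le Cf .
\]
Indeed, such bounds hold for the coordinates, and they are preserved by positive sums and integrals, by products, and by fixed powers. So in the coordinates $\xi_a=(x_a-n_a)/\sqrt{n_a}$, the first derivatives of $Q$ are $O(1)$ and the second are $O(m^{-1/2})$. By (\ref{local}),
\[
Q(X)=Q_0+w\cdot Z+O(\zz^2/\sqrt m)\qquad\text{on }\Omega,
\]
where $Q_0$ and $w$ are the value and the $\xi$-gradient of $Q$ at $\xi=0$.

Comparing $Q^2$ with (\ref{taylor}) at $\xi=0$ gives $Q_0^2=2nJ$ and $Q_0w=v$. If $J=0$, the second order terms give $ww^T=M$, which has trace one. In both cases $|w|^2=c$, and $c\ge\frac14$ by (\ref{JK}). The perturbation bound with $A=1$ yields $\rho(Q(X),Q_0+w\cdot Z)\le C/\sqrt m$. Squaring both variables at most doubles $\rho$, and $(Q_0+w\cdot Z)^2$ has the law of $2nI^*$. This completes the proof of (\ref{main}).

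\section{Numerics and Accuracy}\label{sNum}

\head{Computational complexity}
The quantities $J$, $\delta$, $\mu$ and $V$ are sums over the cells. Consecutive terms of (\ref{T}) have a rational ratio. So $\sigma_q^2$ costs $O(qrs)$ operations, counting an evaluation of $\psi$ or $\psi'$ as one. For fixed relative frequencies, the error in (\ref{trunc}) is $O(n^{-q-1})$. The first term of the series gives the order reached in \cite{HZ}, and each further term gains a power of $n$.

For integer counts the terms of (\ref{T}) are
\[
\frac{\alpha!\,\beta!/(\gamma-1)!}{k(k-1)\prod_{i=-1}^{\alpha-1}(k+i)\prod_{i=\gamma}^{\beta-1}(k+i)}.
\]
All poles are at integers and at most double. Partial fractions then give the variance in finite form, as an element of $\mathbb Q+\mathbb Q\,\zeta(2)$. For the $2\times2$ table of ones, $T(2,2,1)=6\zeta(2)-\frac{39}4$ and
\[
\sigma^2=\tfrac35\zeta(2)-\tfrac{703}{720}=0.01057\ldots,
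\]
whereas the expansion in \cite{HZ}, which is not meant for such small counts, gives $1/60$. The discrepancy persists in large tables. For the $r\times r$ table of ones, $n^2\sigma^2/d$ tends to $g(1)=0.2898\ldots$, whereas the expansion gives $\frac12$ in the limit.

\head{The rate is attained}
Fix $r$, $s$ and $m$. Take $n_{11}=m$, and $n_{1j}=n_{i1}=N$ and $n_{ij}=N^3$ for $i,j\ge2$. Let $N\to\infty$. The table would have rank one if its corner were $1/N$. Hence
\[
l_{11}=\ln N+O(1),\qquad l_{1j},\,l_{i1}=O(N^{-1}),\qquad l_{ij}=O(N^{-3}),
\]
with constants now depending on $r,s,m$. So $n\mu\sim nJ\sim m\ln N$ and $n^2\sigma^2\sim\delta\sim m\ln^2N$. By (\ref{dec}) and $R\le rs$, the variable $nI/\ln N$ converges in law to Gamma$(m)$.

On the other hand, $nI^*/\ln N$ converges to $m+\sqrt m\,Z$ if $d\ge2$, and to $(\sqrt m+Z/2)^2$ if $d=1$, with $Z$ a scalar standard normal variable. Both limits put mass at most $\frac12$ below $m$. By the Edgeworth expansion, the Gamma law puts mass $\frac12+(\Phi'(0)/3+o(1))/\sqrt m$ there as $m\to\infty$. Since $\Lambda/\sqrt\nu\to1/\sqrt m$, both bounds in (\ref{main}) are attained up to a constant factor, for every $r$ and $s$.

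\head{The Gaussian, Gamma and Beta fits}
Fix a nonzero matrix $(h_{ij})$ with zero row and column sums. Take $n_{ij}=\frac n{rs}(1+h_{ij}/\sqrt n)$ and let $n\to\infty$. Then $m\to\infty$, and both $\delta$ and $2nJ$ tend to $\delta_0:=\sum_{ij}h_{ij}^2/(rs)>0$. By Section~\ref{sNear}, $2nI$ converges to $\chi_d^2(\delta_0)$ in law, together with its mean and variance.

On this scale the Gaussian fit converges to a normal law, which is not the limit. The Gamma fit, and the Beta fit on the range of $I$, both converge to a Gamma law. The first three cumulants of a Gamma law satisfy $c_1c_3=2c_2^2$. For $\chi^2_d(\delta_0)$, however,
\[
2c_2^2-c_1c_3=8(d+2\delta_0)^2-8(d+\delta_0)(d+3\delta_0)=8\delta_0^2>0 .
\]
So the errors of all three fits stay bounded away from zero, even with exact moments. The error of $I^*$ on the same tables is $O(m^{-1/2})$.

\section{Conclusions}

The posterior distribution of mutual information is within $C/\sqrt m$ of the explicit law (\ref{Istar}), for tables of every size and every degree of dependence. The same law remains accurate on large sparse tables. Its parameters come from an exact variance formula whose cost, at any fixed order, is linear in the number of cells. In particular, the tail probabilities used by the feature selection filters of \cite{HZ} can be approximated with an error bound that is uniform in the threshold.

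We have not computed a numerical value for $C$, so (\ref{main}) gives a rate, while (\ref{trunc}) is fully explicit. The results concern complete samples. With missing data the posterior is in general not Dirichlet, and a corresponding bound remains to be found.

\end{document}
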